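\documentclass[10pt,technote,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{On the Worst-Case Speed of Convergence to Consensus under Uniformly Proper Averaging Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lorenz and Lorenz proved that equicontinuous, equiproper averaging maps lead to consensus. Such maps shrink a hull of the agents, spanned by $m$ points, by a common margin in Hausdorff distance. We determine what rate of convergence can be added to this theorem when the margin is $\eps$ times the diameter of the hull and the dimension is unrestricted. For $\eps\le 1/100$ and $m\ge\eps^{-2}$, the worst-case number of steps needed to halve the diameter is $m^{\Theta(\eps^{-2/3})}$ in the Euclidean norm. Over all norms it is $m^{\Theta((\log m)/\eps)}$, and this order is attained in the $1$-norm. Covering arguments give only $m^{O(\eps^{-2})}$ and a bound exponential in $m$, respectively. Our upper bounds need no continuity. Each lower bound comes from iterating a single Lipschitz map on $m$ agents.
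\end{abstract}

\section{Introduction}

This note concerns discrete-time systems in which agents repeatedly replace their positions by some kind of average, as in distributed computation \cite{TBA} and flocking \cite{JLM}. General convergence theorems for such systems follow a shrinking convex set which contains all agents. In Moreau's theorem on switching topologies \cite{Moreau}, progress is measured by the diameter of this set. Krause \cite{Krause} and Lorenz and Lorenz \cite{LL} require only that the set shrinks somewhere. In \cite{LL} the set is a generalized convex hull spanned by a finite number $m$ of points, and progress is measured by the Hausdorff distance of consecutive hulls. The proof there is by compactness and gives no rate.

We ask how far that theorem can be made quantitative. Suppose that every step moves the hull, in Hausdorff distance, by at least $\eps$ times its diameter. If the diameter itself decreased by this amount, it would be halved within $\lceil1/\eps\rceil$ steps. Under the Hausdorff condition the answer depends on $m$ and on the norm. Let $\eps\le1/100$ and $m\ge\eps^{-2}$, and let the dimension be unrestricted. Then the worst halving time in Euclidean space is polynomial in $m$, of degree $\Theta(\eps^{-2/3})$. In the $1$-norm, which is natural when opinions are probability vectors or budget allocations, no polynomial bound holds. The worst halving time is then $m^{\Theta((\log m)/\eps)}$, and the upper bound of this order holds in every norm.

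Section~\ref{sec:results} states the results. Section~\ref{sec:comparison} compares them with diameter conditions and earlier bounds. Section~\ref{sec:examples} constructs the slowly shrinking hulls. The theorems are proved in Appendix~\ref{app:proofs}.

\section{Convergence time results}
\label{sec:results}

We use the setting of \cite{LL}. There are $n$ agents with positions in $S\subset\R^d$, and the \emph{profile} $x=(x^1,\dots,x^n)\in S^n$ evolves by
\begin{equation}\label{eq:sys}
x(t+1)=f_t(x(t)),\qquad t=0,1,\dots
\end{equation}
A \emph{generalized barycentric coordinate map} is a continuous map $y:S^n\to S^m$ such that the \emph{$y$-convex hull}
\[
H(x):=\conv\{y^1(x),\dots,y^m(x)\}
\]
contains $x^1,\dots,x^n$. We assume $H(x)\subset S$. The basic case is $y=\mathrm{id}$, where $m=n$ and $H(x)$ is the ordinary convex hull $\conv x$. A map $f:S^n\to S^n$ is a \emph{$y$-averaging map} if $H(f(x))\subset H(x)$ for all $x$.

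Fix a norm on $\R^d$. For nonempty compact sets $Q\subset P$ the Hausdorff distance is $d_H(P,Q)=\max_{p\in P}\dist(p,Q)$. A family of $y$-averaging maps is \emph{equiproper} if, at each profile which is not a consensus, $d_H(H(x),H(f(x)))$ has a positive lower bound common to all its members. We study the following scale-invariant form of this condition.

\begin{defn}
A $y$-averaging map $f$ is \emph{$\eps$-proper} if for all $x\in S^n$
\[
d_H\bigl(H(x),H(f(x))\bigr)\ge\eps\diam H(x).
\]
\end{defn}

The \emph{halving time} of a solution of \eqref{eq:sys} is the least $t$ with $\diam H(x(t))\le\frac12\diam H(x(0))$. Let $T_2(m,\eps)$ be its supremum over all $d$, $n$, $S$, all $y$ with $m$ components, all sequences of $\eps$-proper maps and all initial profiles, the norm being Euclidean. Let $T_*(m,\eps)$ be the supremum when the norm is arbitrary too. Logarithms are natural unless a base is shown. Our main theorem is the following.

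\begin{thm}\label{thm:main}
There are absolute constants $0<c<C$ such that for all $0<\eps\le1/100$ and all integers $m\ge\eps^{-2}$
\begin{align*}
m^{c\,\eps^{-2/3}}&\le T_2(m,\eps)\le m^{C\,\eps^{-2/3}},\\
m^{c(\log m)/\eps}&\le T_*(m,\eps)\le m^{C(\log m)/\eps}.
\end{align*}
\end{thm}

The upper bounds follow from a statement about nested polytopes.

\begin{defn}
An \emph{$(m,\eps)$-chain of length $N$} is a sequence $P_0\supset P_1\supset\dots\supset P_N$ of nonempty subsets of the unit ball, each the convex hull of at most $m$ points, with $d_H(P_t,P_{t+1})\ge\eps$ for $0\le t<N$.
\end{defn}

\begin{thm}\label{thm:chain}
Let $m\ge2$ and $0<\eps\le1$. In any dimension, an $(m,\eps)$-chain has length at most $(25m/\eps)^{180\kappa}$, where
\begin{enumerate}
\item[(a)] $\kappa=\eps^{-2/3}$ for the Euclidean norm,
\item[(b)] $\kappa=(1+\log m)/\eps$ for an arbitrary norm.
\end{enumerate}
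\end{thm}

This theorem also applies to averaging maps which are not proper. Translate and scale so that $H(x(0))$ contains the origin and has diameter one. If the hull moves by at least $\eps$ at the times $t_1<\dots<t_N$, then the hulls at the times $t_1,\dots,t_N,t_N+1$ form an $(m,\eps)$-chain. Thus the number of such times is bounded for every sequence of $y$-averaging maps.

The lower bounds need neither switching nor a generalized hull. They hold already in Krause's setting of one continuous proper averaging map.

\begin{thm}\label{thm:slow}
Let $K\ge1$, $M\ge2$ and $k\ge1$ be integers, and consider either of the following cases.
\begin{enumerate}
\item[(a)] The norm is Euclidean, $n\ge2KM+3$, $\eps=\frac1{12}(K+1)^{-3/2}$ and $N=M^K$.
\item[(b)] The norm is the $1$-norm, $n\ge2K8^k+3$, $\eps=\frac1{12}(K+1)^{-1}$ and $N=2^{Kk^2}$.
\end{enumerate}
Then for some $d\le n$ there is an $\eps$-proper averaging map $f$ on $(\R^d)^n$, with $y=\mathrm{id}$, which is Lipschitz and commutes with translations and positive scalings, and for which one solution of $x(t+1)=f(x(t))$ satisfies
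\[
\diam\conv x(t)=2^{-\lfloor t/N\rfloor}\diam\conv x(0)>0\qquad\text{for all }t\ge0.
\]
\end{thm}

The delay thus recurs at every scale and limits the asymptotic rate as well. For $M=2$ and $n=4K+3$, case (a) shows that a Euclidean margin of order $n^{-3/2}$ allows a halving time of $2^{(n-3)/4}$.

There is also a consequence for scalar linear systems $x(t+1)=A_tx(t)$ with row-stochastic matrices $A_t$. Call a time $t$ \emph{$\eps$-critical} if
\[
\max_ix^i(t)-\max_ix^i(t+1)\ge\eps
\]
for some $x(0)\in[-1,1]^n$, which may depend on $t$.

\begin{cor}\label{cor:linear}
For $0<\eps\le1/100$ and $n\ge\eps^{-2}$, the largest possible number of $\eps$-critical times of a sequence of row-stochastic $n\times n$ matrices is $n^{\Theta((\log n)/\eps)}$.
\end{cor}

\section{Comparison with diameter conditions and earlier bounds}
\label{sec:comparison}

Lorenz and Lorenz observe that their Hausdorff condition is often weaker than the decrease of the diameter used by Moreau. Theorem~\ref{thm:main} measures the difference. The condition
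\begin{equation}\label{eq:diam}
\diam H(f(x))\le(1-\eps)\diam H(x)
\end{equation}
implies that the averaging map $f$ is $\eps/2$-proper, and it gives a halving time of at most $\lceil1/\eps\rceil$ whatever $m$ is.

In two familiar cases $\eps$-properness implies \eqref{eq:diam}. The first is $d=1$, since the lengths of nested intervals differ by at least their Hausdorff distance. The second is a map on $(\R^d)^n$ given by a row-stochastic matrix, with $y=\mathrm{id}$. Collinear profiles show that the matrix contracts the range of every scalar profile by the factor $1-\eps$. Applying this to all linear functionals of the positions gives \eqref{eq:diam}. For the ordinary convex hull, the slow convergence found here therefore needs maps which are not given by such matrices, and more than one dimension.

The best earlier bounds on chains that we know come from covering numbers. Choose $p_t\in P_t$ at distance at least $\eps$ from $P_{t+1}$. These points are $\eps$-separated, so comparing volumes gives
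\begin{equation}\label{eq:volume}
N\le(1+2/\eps)^{\min\{d,m\}}.
\end{equation}
In Euclidean space of fixed dimension, a bound of order $\eps^{-d}$ also follows from the mean width inequality in \cite[Proposition 3.3]{LMV}. Maurey's lemma \cite{Pisier} gives the dimension-free Euclidean bound $N\le m^{O(\eps^{-2})}$. Read backwards, the $p_t$ are even convexly separated in the sense of Artstein, Milman, Szarek and Tomczak-Jaegermann \cite{AMST}.

These arguments use the number of vertices of $P_0$ alone, and cannot yield Theorem~\ref{thm:chain}. To see this, take $k$-element subsets of $\{1,\dots,m\}$ with pairwise intersections of size at most $k/2$. The uniform distribution on one subset has Euclidean distance at least $1/(2\sqrt k)$, and $1$-distance at least $1/2$, from the convex hull of the others. A greedy choice gives $m^{\Omega(k)}$ subsets for fixed $k$ and large $m$, and $2^{\Omega(m)}$ subsets for $k=\lfloor m/10\rfloor$. Deleting these points one at a time gives long nested sequences inside a simplex. Our improvement, from $\eps^{-2}$ to $\eps^{-2/3}$ in the Euclidean exponent and from exponential to quasi-polynomial in general, uses the assumption of \cite{LL} that \emph{every} hull is spanned by $m$ points.

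Other quantitative results on consensus have different hypotheses. Chazelle \cite{Chazelle} obtains sharp bounds on the number of steps with a long communication edge, for symmetric communication graphs and weights bounded below. Dimension-free contraction rates are known for particular algorithms in nonsplit networks \cite{FN,AMS}. Our upper bounds assume no communication structure, and the maps in Theorem~\ref{thm:slow} use the whole profile. By \eqref{eq:volume}, the dimension in our lower bounds must grow with $m$. We do not claim matching bounds for fixed $d$ or for $m<\eps^{-2}$.

Several tools in the proofs are borrowed. The Gaussian coupling functional is Fernique's, and following such a functional through successive partitions is in the spirit of Talagrand's proof of the majorizing measure theorem \cite{Talagrand}. Shifting sets of large Gaussian measure comes from the proof of the dual Sudakov inequality \cite[Section 3.3]{LT}. Sorting by the value of a linear functional appears in \cite{AMST}. Variance and entropy increments are standard in regularity lemmas \cite{FK,Tao}.

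\section{Examples of slowly shrinking hulls}
\label{sec:examples}

We let the hull run through the states of a counter while storing only a few points per digit.

A \emph{digit with parameters $(M,D,r)$} consists of sets $Q_1\supset\dots\supset Q_M\supset Q_{M+1}=\emptyset$ of probability vectors in $\R^D$, each the convex hull of at most $r$ points, together with points $q_a\in Q_a$ and vectors $w_a\in\{0,1\}^D$, $1\le a\le M$, such that
\begin{equation}\label{eq:digit}
\ip{w_a}{q_a}=1,\qquad \ip{w_a}{z}\le\tfrac12\quad\text{for all }z\in Q_{a+1}.
\end{equation}

\begin{ex}[Simplex digit]\label{ex:simplex}
Let $e_1,\dots,e_M$ be the unit vectors of $\R^M$. Then $Q_a=\conv\{e_a,\dots,e_M\}$ and $q_a=w_a=e_a$ define a digit with parameters $(M,M,M)$.
\end{ex}

The next digit has superpolynomially many values compared with the number of points it stores.

\begin{ex}[Subspace digit]\label{ex:subspace}
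There is a digit with parameters $(2^{k^2},4^k,8^k)$.

Index the coordinates by $\F_2^k\times\F_2^k$. Fix a total order on $\F_2^k$, and use as values the words $a=(a_1,\dots,a_k)\in(\F_2^k)^k$ in lexicographic order. With $e_1,\dots,e_k$ the standard basis of $\F_2^k$, put
\[
L(a_1,\dots,a_j):=\operatorname{span}\{(e_1,a_1),\dots,(e_j,a_j)\}.
\]
Let $q_a$ be the uniform distribution on $L(a)$ and $w_a$ the indicator of $L(a)$. Let $Q_a'$ be the convex hull of the uniform distributions on all cosets of the subspaces
\begin{equation}\label{eq:cosets}
L(a_1,\dots,a_{j-1},b),\qquad 1\le j\le k,\quad b>a_j,
\end{equation}
and let $Q_a:=\conv(Q_a'\cup\{q_a\})$. This uses at most $1+(2^k-1)\sum_{j=1}^k2^{2k-j}\le8^k$ points.

The only element of $L(a)$ with first component $e_j$ is $(e_j,a_j)$. A coset of \eqref{eq:cosets} is invariant under adding $(e_j,b)\notin L(a)$, so at most half of it lies in $L(a)$. Hence $\ip{w_a}{\cdot}\le\frac12$ on $Q_a'$.

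It remains to show $Q_{a^+}\subset Q_a'$ for the successor $a^+$ of $a$. Let $j$ be the first position at which the two words differ. The generators of $Q_{a^+}'$ belonging to positions up to $j$ are generators of $Q_a'$. Every other generator of $Q_{a^+}$ is uniform on a union of cosets of $L(a_1,\dots,a_{j-1},a_j^+)$. Since $a_j^+>a_j$, it is an average of generators of $Q_a'$.
\end{ex}

\begin{ex}[Counter]\label{ex:counter}
Take a digit with parameters $(M,D,r)$, where $2\le D\le r$, and an integer $K\ge1$. We work in $\R\times(\R^D)^K$. Let $e_0$ be the unit vector of the first factor, and write $z^{(j)}$ for the copy of $z\in\R^D$ in the $j$-th factor $\R^D$. Let $B$ consist of $0$, $e_0/2$ and the $KD$ coordinate unit vectors other than $e_0$. For $a\in\{1,\dots,M\}^K$ define
\begin{align*}
c_j(a)&:=e_0+\sum_{i<j}q_{a_i}^{(i)},\qquad 1\le j\le K+1,\\
R_a&:=\conv\Bigl(B\cup\bigcup_{j=1}^K\frac{c_j(a)+Q_{a_j+1}^{(j)}}{j+1}\Bigr),\\
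p_a&:=\frac{c_{K+1}(a)}{K+1},\qquad P_a:=\conv(R_a\cup\{p_a\}).
\end{align*}
Each $P_a$ is spanned by at most $2Kr+3$ points, all nonnegative with coordinate sum at most one. Since $P_a$ contains two coordinate unit vectors, its diameter is $\sqrt2$ in the Euclidean norm and $2$ in the $1$-norm, for every $a$.

Let $a^+$ be the lexicographic successor of $a$, and let $j$ be the first position at which they differ. We claim that $P_{a^+}\subset R_a$. The sets in the union defining $R_{a^+}$ are unchanged at positions before $j$, and the set at position $j$ is contained in the old one. Moreover,
\[
\frac{c_{j+1}(a^+)}{j+1}=\frac{c_j(a)+q_{a_j+1}^{(j)}}{j+1}\in R_a.
\]
The point $p_{a^+}$ and all points belonging to later positions are convex combinations of this point and points of $B$. This proves the claim.

Now let $u_a:=\frac32e_0+\sum_{j=1}^Kw_{a_j}^{(j)}$. This functional is at most $1$ on $B$. By \eqref{eq:digit}, on the set at position $j$ it is at most
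\[
\frac{\frac32+(j-1)+\frac12}{j+1}=1.
\]
On the other hand $\ip{u_a}{p_a}=1+\frac1{2(K+1)}$. We have $\norm{u_a}_\infty=\frac32$, and for the simplex digit $\norm{u_a}_2\le\frac32\sqrt{K+1}$. Therefore $\dist(p_a,R_a)\ge g$, where
\begin{equation}\label{eq:gap}
g:=\begin{cases}
\frac13(K+1)^{-3/2}&\text{for the simplex digit and the Euclidean norm,}\\
\frac13(K+1)^{-1}&\text{for any digit and the $1$-norm.}
\end{cases}
\end{equation}

Number the polytopes lexicographically as $P_0,\dots,P_{N-1}$, with $N=M^K$, and put $P_N:=\frac12P_0$. Then $P_N\subset\conv B\subset R_a$ for all $a$. So $P_0,\dots,P_N$ is a $(2Kr+3,g)$-chain whose diameter stays constant until the last step.
\end{ex}

\appendices
\section{Proofs}
\label{app:proofs}

\subsection{The Euclidean upper bound}

In this subsection $\norm{\cdot}$ is Euclidean, $0<\eps\le1$ and $m\ge24/\eps$. Let $\xi$ be a standard Gaussian vector in $\R^d$ divided by $\sqrt{2\log m}$. The usual bound for Gaussian maxima gives
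\begin{equation}\label{eq:max}
\E\max_{x\in X}\ip{\xi}{x}\le1
\end{equation}
for every set $X$ of at most $m$ points in the unit ball. For a Borel set $A$ and a unit vector $z$ we also have
\begin{equation}\label{eq:shift}
\Prob(\xi\in A+z)\ge m^{-2}\,\Prob(\xi\in A)^2.
\end{equation}
Indeed, the density of the law of $\xi+z$ with respect to that of $\xi$ has second moment $e^{2\log m}=m^2$. Applying the Cauchy--Schwarz inequality to $\Prob(\xi+z\in A+z)$ gives \eqref{eq:shift}.

For a finitely supported probability measure $\mu$ let
\[
W(\mu):=\max\E\ip{\xi}{Z},
\]
where the maximum is over all couplings of $\xi$ with a random vector $Z$ of law $\mu$. The independent coupling shows $W\ge0$, and mixing couplings shows that $W$ is concave. It is continuous on the measures carried by a fixed finite set. We use Kantorovich duality in the following form \cite[Theorems 1.3 and 2.9]{Villani}. The maximum is attained, and for each finitely supported $\nu$ there is a function $\psi:\supp\nu\to\R$ with
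\begin{equation}\label{eq:dual}
W(\nu)=\E\max_{x\in\supp\nu}\bigl(\ip{\xi}{x}-\psi(x)\bigr)+\sum_x\nu(x)\psi(x).
\end{equation}

The first lemma concerns a long list of measures with small supports. It bounds the distance of their atoms from the convex hull of later atoms in terms of the increase of $W$ under mixing.

\begin{lem}\label{lem:gauss}
Let $\mu_1,\dots,\mu_b$ be probability measures, each supported on at most $m$ points of the unit ball. Let $\nu=\sum_k\pi_k\mu_k$, with positive weights summing to one. Give each point of the ball one of $m$ colours. For $x\in\supp\mu_k$, let $E_k(x)$ be the convex hull of the points of $\bigcup_{l>k}\supp\mu_l$ which have the colour of $x$.

Then there are numbers $s_k(x)\ge0$ such that
\begin{equation}\label{eq:slack}
\sum_k\pi_k\sum_x\mu_k(x)s_k(x)=W(\nu)-\sum_k\pi_kW(\mu_k),
\end{equation}
and such that all but at most $m^9$ indices $k$ are \emph{good} in the following sense: whenever $\mu_k(x)\ge m^{-2}$, the set $E_k(x)$ is nonempty and
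\[
\dist(x,E_k(x))\le2s_k(x)+1/m.
\]
\end{lem}

\begin{IEEEproof}
Take $\psi$ from \eqref{eq:dual}. For $x\in\supp\nu$ define
\[
\sigma_x(\zeta):=\max_{x'\in\supp\nu}\bigl(\ip{\zeta}{x'}-\psi(x')\bigr)-\bigl(\ip{\zeta}{x}-\psi(x)\bigr).
\]
This function is nonnegative and $2$-Lipschitz. Let $(\xi,Z_k)$ be an optimal coupling for $\mu_k$, and put
\[
s_k(x):=\E[\sigma_x(\xi)\mid Z_k=x].
\]
Then \eqref{eq:slack} follows from \eqref{eq:dual}.

If $E_k(x)$ is empty, then $k$ is the last index at which the colour of $x$ occurs. This accounts for at most $m$ indices. For every other index $k$ which is not good, choose a witness $x$ with $\mu_k(x)\ge m^{-2}$ and
\[
2s_k(x)+1/m<\dist(x,E_k(x))\le2.
\]
By separation there is a unit vector $z$ with $\ip{z}{x-x'}>2s_k(x)+1/m$ for all $x'\in E_k(x)$. Put
\[
A_k:=\{\zeta:\sigma_x(\zeta)\le2s_k(x)\},\qquad B_k:=A_k+z.
\]
Markov's inequality, conditionally on $Z_k=x$, gives $\Prob(\xi\in A_k)\ge1/(2m^2)$. Hence \eqref{eq:shift} yields
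\begin{equation}\label{eq:Bk}
\Prob(\xi\in B_k)\ge1/(4m^6).
\end{equation}
For $\zeta\in A_k$ we have $\sigma_x(\zeta+z)\le2s_k(x)+2<4$. For every later atom $x'$ of the same colour we also have
\[
\sigma_{x'}(\zeta+z)-\sigma_x(\zeta+z)=\sigma_{x'}(\zeta)-\sigma_x(\zeta)+\ip{z}{x-x'}>1/m.
\]

Fix a colour, and let $D_k$ be the pointwise minimum of the $\sigma_{x'}$ over the atoms $x'$ of this colour in $\bigcup_{l\ge k}\supp\mu_l$. The functions $D_k$ are nonnegative and nondecreasing in $k$. If the witness for $k$ has this colour, then
\[
D_k<4\quad\text{and}\quad D_{k+1}>D_k+1/m\qquad\text{on }B_k.
\]
Consequently each point of $\R^d$ lies in at most $4m$ of the sets $B_k$ belonging to this colour. By \eqref{eq:Bk} there are at most $16m^7$ such indices $k$. Summing over the colours, at most $16m^8+m\le m^9$ indices are not good.
\end{IEEEproof}

Now fix an $(m,\eps)$-chain of length $N$. For each $t<N$ choose $p_t\in P_t$ and a unit vector $u_t$ such that
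\begin{equation}\label{eq:sep}
\ip{u_t}{p_t-q}\ge\eps\qquad\text{for all }q\in P_{t+1}.
\end{equation}
We attach two numbers to every nonempty set $T\subset\{0,\dots,N-1\}$. The first is the variance
\[
V(T):=\frac1{|T|}\sum_{t\in T}\norm{u_t-\bar u_T}^2\in[0,1],\qquad\text{where }\bar u_T:=\frac1{|T|}\sum_{t\in T}u_t.
\]
For the second, call $(\omega_t)_{t\in T}$ a \emph{representation} of $T$ if each $\omega_t$ is a finitely supported probability measure on $P_{\min T}$ with mean $p_t$. Put
\[
\Psi(T):=\sup W\Bigl(\frac1{|T|}\sum_{t\in T}\omega_t\Bigr),
\]
where the supremum is over all representations.

Any point of $P_{\min T}$ can be replaced by a random vertex having this point as its mean. If this is done with fresh randomness, it preserves the means $p_t$ and the value $\E\ip{\xi}{Z}$ of a coupling. So it suffices to consider representations on the vertices of $P_{\min T}$. By compactness the supremum is attained by one of these, and \eqref{eq:max} gives $0\le\Psi(T)\le1$.

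If $\mathcal T$ is a partition of $T$, then representations of the parts together form a representation of $T$, because the polytopes are nested. Concavity of $W$ therefore gives
\begin{equation}\label{eq:concave}
\Psi(T)\ge\sum_{T'\in\mathcal T}\frac{|T'|}{|T|}\Psi(T').
\end{equation}

Let $\Phi:=\Psi+V$, so that $0\le\Phi\le2$. In the next lemma, $\Psi$ decreases by at least some $\Gamma$ and $V$ by at least some $\Delta^2$, where $\Gamma\Delta\ge\eps/16$. This is the source of the exponent $2/3$.

\begin{lem}\label{lem:split}
If $|T|\ge m^{10}$, then $T$ has a partition $\mathcal T$ into at most $m^{12}$ proper subsets with
\[
\sum_{T'\in\mathcal T}\frac{|T'|}{|T|}\Phi(T')\le\Phi(T)-\frac{\eps^{2/3}}7.
\]
\end{lem}

\begin{IEEEproof}
We proceed in three steps.
\begin{enumerate}
\item Split $T$ into $b=m^{10}$ consecutive blocks $T_1,\dots,T_b$ whose sizes differ by at most one. Their weights $\pi_k:=|T_k|/|T|$ are at most $2/b$. For each block choose an optimal representation $(\omega_t)_{t\in T_k}$ on the vertices of $P_{\min T_k}$, and let $\mu_k$ be its average.

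Write $\bar u=\bar u_T$. Divide $[-1,1]$ into $m$ intervals of length $2/m$, and colour $x$ by the interval containing $\ip{\bar u}{x}$. Apply Lemma~\ref{lem:gauss}. For $t\in T_k$ put $s_t:=\sum_x\omega_t(x)s_k(x)$, and let $\Gamma$ be the average of $s_t$ over $T$. Since $(\omega_t)_{t\in T}$ represents $T$, equation \eqref{eq:slack} gives
\begin{equation}\label{eq:Gamma}
\Psi(T)\ge\Gamma+\sum_k\pi_k\Psi(T_k).
\end{equation}

\item Call an atom $x$ of $\mu_k$ \emph{heavy} if $\mu_k(x)\ge m^{-2}$, and \emph{light} otherwise. For $t\in T_k$ let $\lambda_t$ be the $\omega_t$-mass of the light atoms. Its average over each block is at most $1/m$, so $\lambda_t>4/m$ for at most a quarter of $T$. The blocks which are not good have total weight at most $2/m$. Hence at least half of the $t\in T$ lie in a good block and have $\lambda_t\le4/m$. Call these times \emph{regular}.

Let $k$ be good. For a heavy atom $x$ let $\hat x$ be its nearest point in $E_k(x)$. Then $\hat x\in P_{t+1}$ for every $t\in T_k$, since the later blocks start after $t$. Also $|\ip{\bar u}{x-\hat x}|\le2/m$ by the choice of the colours. Let $U_k$ consist of $0$ and the vectors $(x-\hat x)/\norm{x-\hat x}$ for the heavy atoms with $x\ne\hat x$. If $k$ is not good, let $U_k:=\{0\}$. For $t\in T_k$ define
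\[
\Delta_t:=\max_{z\in U_k}\ip{u_t-\bar u}{z}\in[0,2].
\]
If $t\in T_k$ is regular and $x$ is heavy, then
\[
\ip{u_t}{x-\hat x}\le\frac2m+\Delta_t\Bigl(2s_k(x)+\frac1m\Bigr)\le2\Delta_ts_k(x)+\frac4m.
\]
For a light atom let $\hat x$ be any point of $P_{t+1}$, so that $\ip{u_t}{x-\hat x}\le2$. Applying \eqref{eq:sep} to $q=\sum_x\omega_t(x)\hat x$, we obtain
\[
\eps\le2\Delta_ts_t+\frac4m+2\lambda_t\le2\Delta_ts_t+\frac{12}m.
\]
As $m\ge24/\eps$, every regular time satisfies $\Delta_ts_t\ge\eps/4$. Let $\Delta$ be the average of $\Delta_t$ over $T$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:product}
\Gamma\Delta\ge\Bigl(\frac1{|T|}\sum_{t\in T}\sqrt{s_t\Delta_t}\Bigr)^2\ge\frac\eps{16}.
\end{equation}

\item Subdivide each block $T_k$ according to the vector $z\in U_k$ at which $\Delta_t$ is attained, breaking ties arbitrarily. This gives a partition $\mathcal T$ into at most $m^{10}(m+1)\le m^{12}$ proper subsets. For a part $T'$ with vector $z$ we have
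\[
\norm{\bar u_{T'}-\bar u}\ge\ip{\bar u_{T'}-\bar u}{z}=\frac1{|T'|}\sum_{t\in T'}\Delta_t.
\]
The decomposition of the variance and Jensen's inequality now give
\[
V(T)-\sum_{T'\in\mathcal T}\frac{|T'|}{|T|}V(T')=\sum_{T'\in\mathcal T}\frac{|T'|}{|T|}\norm{\bar u_{T'}-\bar u}^2\ge\Delta^2.
\]
By \eqref{eq:Gamma}, and by \eqref{eq:concave} applied to each block, the corresponding decrease of $\Psi$ is at least $\Gamma$. Finally, \eqref{eq:product} gives
\[
\Gamma+\Delta^2\ge\Gamma^{2/3}(\Delta^2)^{1/3}\ge(\eps/16)^{2/3}\ge\eps^{2/3}/7.
\]
\end{enumerate}
This is the required decrease of $\Phi$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:chain}(a)]
First let $m\ge24/\eps$. We show by induction on $|T|$ that
\[
\log|T|\le\bigl(10+84\,\eps^{-2/3}\Phi(T)\bigr)\log m.
\]
This is clear for $|T|<m^{10}$. Otherwise take the partition of Lemma~\ref{lem:split}. The entropy of the weights $|T'|/|T|$ is at most $12\log m$. Hence
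\begin{align*}
\log|T|&\le12\log m+\sum_{T'\in\mathcal T}\frac{|T'|}{|T|}\log|T'|\\
&\le\Bigl(22+84\,\eps^{-2/3}\bigl(\Phi(T)-\eps^{2/3}/7\bigr)\Bigr)\log m,
\end{align*}
which is the claim. Since $\Phi\le2$, taking $T=\{0,\dots,N-1\}$ gives $N\le m^{178\eps^{-2/3}}$.

For general $m$, apply this with $m$ replaced by $\max\{m,\lceil24/\eps\rceil\}$, which is at most $25m/\eps$.
\end{IEEEproof}

\subsection{The upper bound for arbitrary norms}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:chain}(b)]
We transfer the chain to the probability simplex. There we define a modified Hausdorff distance which grows by a fixed factor whenever polynomially many consecutive steps are merged.

\begin{enumerate}
\item Write $P_t=\conv\{z^1(t),\dots,z^m(t)\}$. There are row-stochastic matrices $A_t$ with $z(t+1)=A_tz(t)$. Let $\tilde P_t$ be the convex hull of the rows of $A_{t-1}\cdots A_0$, the empty product being the identity. These polytopes are nested. The linear map $e_i\mapsto z^i(0)$ sends $\tilde P_t$ onto $P_t$, and it has norm at most one when $\R^m$ carries the $1$-norm. Thus $(\tilde P_t)$ is again an $(m,\eps)$-chain.

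We may therefore assume that the chain consists of probability vectors in $\R^m$, with the $1$-norm. Put $U:=[-1,1]^m$ and $h_t(u):=\max_{v\in P_t}\ip uv$. By duality,
\begin{equation}\label{eq:support}
d_H(P_s,P_t)=\max_{u\in U}\bigl(h_s(u)-h_t(u)\bigr)\qquad(s<t).
\end{equation}

\item In this step and the next we allow $0<\eps\le2$. Put
\[
\Lambda:=1+\log m,\qquad\lambda:=\frac\eps{2\Lambda},\qquad\delta:=\frac{\lambda\eps}{32},\qquad b:=\Bigl\lceil\frac{3m}\delta\Bigr\rceil=\Bigl\lceil\frac{192m\Lambda}{\eps^2}\Bigr\rceil.
\]
For probability vectors $v$ and for $u\in U$ define, with $0\log0=0$,
\begin{align*}
F_t(v,u)&:=\ip uv-h_t(u)+\lambda\sum_iv_i(\log v_i-u_i^2),\\
G_t(v)&:=\max_{u\in U}F_t(v,u),\qquad\rho(s,t):=\max_{v\in P_s}G_t(v).
\end{align*}
The last term of $F_t$ lies in $[-\eps/2,0]$. Hence
\begin{equation}\label{eq:rho}
d_H(P_s,P_t)-\eps/2\le\rho(s,t)\le d_H(P_s,P_t).
\end{equation}
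Both $F_t$ and $G_t$ are nondecreasing in $t$, and $-1\le G_t\le2$.

\item Suppose that $t_0<\dots<t_b$ and that $\rho(t_k,t_{k+1})\ge\alpha\ge\eps/2$ for all $k<b$. We claim that
\begin{equation}\label{eq:grow}
\rho(t_0,t_b)\ge(1+\lambda/6)\alpha.
\end{equation}
Let $X$ be the vertex set of $P_{t_0}$. The sum $\sum_{v\in X}G_t(v)$ increases by at most $3m$ in total. So there are consecutive times $s=t_k$ and $t=t_{k+1}$ with
\[
G_t(v)\le G_s(v)+\delta\qquad\text{for all }v\in X.
\]
Choose $p\in P_s$ and $u\in U$ with $F_t(p,u)\ge\alpha$. For $v\in X$ let $u^v$ maximize $F_s(v,\cdot)$ on $U$.

The function $F_t(v,\cdot)$ is the sum of a concave function and the quadratic term in its definition. Therefore
\begin{align*}
G_s(v)+\delta&\ge F_t\Bigl(v,\frac{u+u^v}2\Bigr)\\
&\ge\frac12F_t(v,u)+\frac12F_t(v,u^v)+\frac\lambda4\sum_iv_i(u_i^v-u_i)^2.
\end{align*}
Since $F_t(v,u^v)\ge G_s(v)$, it follows that
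\begin{equation}\label{eq:vertex}
G_s(v)\ge F_t(v,u)-2\delta+\frac\lambda2\sum_iv_i(u_i^v-u_i)^2.
\end{equation}
As $p\in P_{t_0}$, we can let $v$ be a random element of $X$ with mean $p$. Put
\[
I:=\E\sum_iv_i\log\frac{v_i}{p_i}\ge0,\qquad J:=\E\sum_iv_i(u_i^v-u_i)^2\ge0.
\]
Coordinates with $p_i=0$ have $v_i=0$ almost surely and are omitted. We have $\E F_t(v,u)=F_t(p,u)+\lambda I$. Averaging \eqref{eq:vertex} thus gives
\begin{equation}\label{eq:lower}
\E G_s(v)\ge\alpha-2\delta+\lambda(I+J/2).
\end{equation}

On the other hand, $p\in P_s$ implies $G_s(v)\le\ip{u^v}{v}-h_s(u^v)\le\ip{u^v}{v-p}$. Since $\E\ip u{v-p}=0$, we get
\[
\E G_s(v)\le\E\ip{u^v-u}{v-p}.
\]
Write $r_i=u_i^v-u_i\in[-2,2]$ and $\eta_i=\sqrt{v_i}-\sqrt{p_i}$. Then
\[
r_i(v_i-p_i)=2r_i\sqrt{v_i}\,\eta_i-r_i\eta_i^2\le v_ir_i^2+3\eta_i^2.
\]
The inequality $-\log z\ge1-z$, with $z=\sqrt{p_i/v_i}$, gives
\[
\sum_iv_i\log\frac{v_i}{p_i}\ge2-2\sum_i\sqrt{v_ip_i}=\sum_i\eta_i^2.
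\]
Consequently $\E G_s(v)\le J+3I\le3(I+J/2)$. Together with \eqref{eq:lower} this shows $I+J/2\ge(\alpha-2\delta)/3$. Inserting this in \eqref{eq:lower}, we find
\[
\rho(t_0,t_b)\ge\E G_s(v)\ge(1+\lambda/3)(\alpha-2\delta).
\]
Since $\lambda\le1$, we have $2\delta(1+\lambda/3)\le\lambda\eps/12\le\lambda\alpha/6$. This proves \eqref{eq:grow}.

\item By \eqref{eq:rho}, $\rho(t,t+1)\ge\eps/2$ for all $t<N$. Put $\ell:=\lceil18/\lambda\rceil\le38\Lambda/\eps$. Iterating \eqref{eq:grow} gives
\[
d_H(P_t,P_{t+b^\ell})\ge(1+\lambda/6)^\ell\,\frac\eps2\ge2\eps
\]
whenever $t+b^\ell\le N$. Keeping every $b^\ell$-th polytope therefore yields an $(m,2\eps)$-chain of length $\lfloor N/b^\ell\rfloor$.

Apply this successively with the margins $2^j\eps\le2$, $j\ge0$, and let $b_j,\ell_j$ be the corresponding parameters. No chain of positive length has a margin greater than $2$. Hence
\[
N<\prod_jb_j^{\ell_j}\le b_0^{76\Lambda/\eps}.
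\]
\end{enumerate}
Finally $\Lambda\le m$ gives $b_0\le(25m/\eps)^2$, so $N\le(25m/\eps)^{152\Lambda/\eps}$.
\end{IEEEproof}

\subsection{The lower bounds and the main theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:slow}]
Take the chain $P_0,\dots,P_N$ of Example~\ref{ex:counter}, with the digit of Example~\ref{ex:simplex} in case (a) and that of Example~\ref{ex:subspace} in case (b). Its dimension is $d=1+KD\le n$, and its gap \eqref{eq:gap} is $g=4\eps$.

For $t<N$ list the generators of $P_t$, with repetitions if needed, as a profile $z(t)$ with $z^1(t)=0$. Put $z(N):=z(0)/2$. Choose row-stochastic matrices $A_t$ with first row $(1,0,\dots,0)$ such that $z(t+1)=A_tz(t)$.

On profiles we use the norm $\norm x_{\max}:=\max_i\norm{x^i}$. It satisfies
\[
\norm{A_tx}_{\max}\le\norm x_{\max},\qquad d_H(\conv x,\conv x')\le\norm{x-x'}_{\max}.
\]
The profiles $z(0),\dots,z(N-1)$ lie on the sphere
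\[
\Sigma:=\{x:x^1=0,\ \norm x_{\max}=1\}.
\]
Their mutual distances are at least $g$, because this holds for their hulls. For $x\in\Sigma$ define
\[
f(x):=\sum_{t=0}^{N-1}\beta_t(x)A_tx,\qquad\beta_t(x):=\max\Bigl\{0,\,1-\frac4g\norm{x-z(t)}_{\max}\Bigr\}.
\]
This map is Lipschitz, and at most one $\beta_t(x)$ is nonzero. Extend it to all profiles by $f(\gamma+sx):=\gamma+sf(x)$, where $\gamma$ is a consensus, $s\ge0$ and $x\in\Sigma$. The extension is Lipschitz and commutes with translations and positive scalings. So it suffices to check averaging and $\eps$-properness on $\Sigma$, where $\diam\conv x\le2$.

If all $\beta_t(x)$ vanish, then $\conv f(x)=\{x^1\}$. This set is contained in $\conv x$ and has Hausdorff distance $1\ge2\eps$ from it.

If $\beta_t(x)>0$, then $(A_tx)^1=0$ gives $\conv f(x)\subset\conv A_tx\subset\conv x$. Moreover $x$ is within $g/4$ of $z(t)$, and $A_tx$ is within $g/4$ of $z(t+1)$. Thus
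\[
d_H(\conv x,\conv f(x))\ge d_H(\conv x,\conv A_tx)\ge g/2=2\eps.
\]
Hence $f$ is an $\eps$-proper averaging map.

The solution starting at $z(0)$ is $x(jN+t)=2^{-j}z(t)$ for $j\ge0$ and $0\le t<N$. Since $P_0,\dots,P_{N-1}$ have the same diameter, the stated formula follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For the upper bounds we may assume $\diam H(x(0))>0$. Translate and scale so that $H(x(0))$ contains the origin and has diameter one. Up to the halving time the hulls form an $(m,\eps/2)$-chain. Since $50m/\eps\le m^2$ under our assumptions, Theorem~\ref{thm:chain} gives both upper bounds.

For the lower bounds we apply Theorem~\ref{thm:slow} with $n=m$. In case (a) take
\[
K=\lfloor(12\eps)^{-2/3}\rfloor-1\ge\frac{\eps^{-2/3}}{11},\qquad M=\lceil\sqrt m\rceil.
\]
In case (b) take
\[
K=\Bigl\lfloor\frac1{12\eps}\Bigr\rfloor-1\ge\frac1{24\eps},\qquad k=\lfloor\log_8\sqrt m\rfloor\ge\frac{\log_2m}{12}.
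\]
In both cases the margin of the resulting map is at least $\eps$. Also $K\le\sqrt m/12$, so at most $m/3+3\le m$ agents are required. The halving times are
\[
M^K\ge m^{\eps^{-2/3}/22}\qquad\text{and}\qquad2^{Kk^2}\ge m^{(\log_2m)/(3456\,\eps)},
\]
respectively.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:linear}]
Let $P_t$ be the convex hull of the rows of $A_{t-1}\cdots A_0$. Then $\max_ix^i(t)=h_t(x(0))$. By \eqref{eq:support}, a time $t$ is $\eps$-critical exactly when $d_H(P_t,P_{t+1})\ge\eps$ in the $1$-norm. Critical times $t_1<\dots<t_N$ therefore give the $(n,\eps)$-chain $P_{t_1},\dots,P_{t_N},P_{t_N+1}$, and Theorem~\ref{thm:chain}(b) yields the upper bound.

For the lower bound take the matrices $A_t$ from the proof of Theorem~\ref{thm:slow}(b), with $K$ and $k$ as in the preceding proof. By step 1 of the proof of Theorem~\ref{thm:chain}(b), consecutive row hulls are at least $g\ge\eps$ apart. So all $2^{Kk^2}$ steps are $\eps$-critical.
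\end{IEEEproof}

\end{document}
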